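# Multi-Product Pricing with Knapsacks under Smoothed Valuations: Regret Exponents Independent of the Number of Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who posts item prices for $n$ products, has limited resources, and sees only the bundle that each buyer purchases. Buyers have arbitrary combinatorial valuations, perturbed by a random taste shock for each product. When demand is only Lipschitz and revenue is not concave, the best known regret over $T$ rounds is $\tilde O(T^{(n+1)/(n+2)})$. We show that the exponent need not depend on $n$.

For independent shocks whose densities have bounded variation, such as uniform noise of any fixed width, we obtain regret $\tilde O(T^{2/3})$ for every fixed $n$. Over this class the rate is optimal already for one product. For shocks with an arbitrary bounded joint density, we obtain regret $\tilde O(T^{3/4})$ and show that $\tilde\Theta(\varepsilon^{-3})$ buyers are necessary and sufficient to find $\varepsilon$-optimal prices. The regret bounds extend to contextual pricing, with either a policy class or a regression oracle.

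## 1 INTRODUCTION

Dynamic pricing is a basic model of learning from partial feedback. In each round a seller posts prices to a new buyer and observes the purchase, but not the valuation behind it. For one product the minimax regret is $\tilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003), and the same exponent governs the problem with limited supply (Babaioff et al., 2015).

Most sellers offer several products, which may be substitutes or complements and may share resources. The usual approach places a mesh on the price cube and treats each mesh point as an arm. For Lipschitz demand and capacities proportional to $T$, Besbes and Zeevi (2012) obtained regret $\tilde O(T^{(n+2)/(n+3)})$ and pointed out how it deteriorates with the number $n$ of products. Running a bandits-with-knapsacks algorithm on the mesh gives $\tilde O(T^{(n+1)/(n+2)})$. Badanidiyuru et al. (2018) list multi-product pricing among their open questions and suggest that one may have to go beyond a fixed mesh; see also Slivkins (2019, Section 10.4.3).

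Known results that avoid this deterioration rely on concavity of revenue or on smoothness of high order (Besbes and Zeevi, 2012; Chen et al., 2019; Miao and Wang, 2021; Chen and Shi, 2023). Both can fail in a simple mixture of buyer populations. A milder assumption is that valuations have a bounded density. Balcan et al. (2018) use an assumption of this kind to control the error of a mesh, and their bandit exponent is again $(n+1)/(n+2)$. This leaves the following question.

*When buyers maximize utility and their valuations have a density, must the regret exponent tend to one as the number of products grows?*

We show that the answer is no. A buyer switches between two bundles across a hyperplane whose position is unknown but whose direction is known. Consequently, the Fourier transform of demand is concentrated on a known set of frequencies, and up to logarithms this set is no larger than it is for one product. The remaining difficulty is that approximation error in a $K$-dimensional linear bandit is generally amplified by $\sqrt K$ (Lattimore et al., 2020). We avoid this loss by bounding the error in a Hilbert norm.

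### 1.1 Our contributions

**Regret Exponents Independent of $n$:** We measure the regularity of the shocks by a parameter $s>0$ and prove regret $\tilde O(T^{(s+1)/(2s+1)})$ for every fixed $n$ (Theorem 3.1). Independent shocks of bounded variation have $s=1$. Every square-integrable joint density has $s=1/2$, with no independence or continuity required. The result allows contexts and knapsack constraints, and it has a version based on online regression (Theorem 3.2).

**Lower Bound Results:** For every $s\ge1$ and capacities proportional to $T$, these bounds are optimal up to logarithms, both in $T$ and in the size of the policy or model class (Theorem 3.3).

**Optimal Sample Complexity under a Bounded Density:** If the joint density of the shocks is merely bounded, $\tilde O(\varepsilon^{-3})$ random offers determine demand to accuracy $\varepsilon$, uniformly on any fixed interior price box. This matches the one-product lower bound (Theorem 4.1).

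All these statements treat $n$ as fixed. The constants and the powers of the logarithms grow with $n$.

### 1.2 Other related works

**Pricing and Contracts:** Wang et al. (2021) obtain the exponent $(k+1)/(2k+1)$ for one product with $k$-smooth demand. Paes Leme et al. (2023) show that the pricing query complexity of one product is $\tilde\Theta(\varepsilon^{-3})$. Badanidiyuru et al. (2014) obtain regret $\tilde O(T^{4/5})$ for contextual pricing of one product with limited supply and Lipschitz demand. In contract design with unrestricted action sets, the minimax exponent does tend to one with the dimension (Zhu et al., 2023; Ai et al., 2026).

**Learning Distribution Functions:** The closest result in spirit is that of Castiglioni et al. (2026), who learn an $n$-dimensional distribution function from $\tilde O(\varepsilon^{-3})$ one-bit queries. There the learner sets each threshold separately. Here $n$ prices jointly determine the thresholds for all pairs of bundles, so those queries are unavailable.

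**Techniques:** Lemma A.1 is a form of the classical decay estimate for Fourier transforms of polytopes (Brandolini et al., 1997). Our frequency sets are unions of rotated hyperbolic crosses, and Appendix B adapts the construction of Smolyak (1963); see Dũng et al. (2018).

We claim no novelty for the bandit routines. They combine Exp4 (Auer et al., 2002), kernel estimators and designs (Chatterji et al., 2019; Camilleri et al., 2021), leverage bonuses (Bartlett et al., 2008), and the log-determinant barrier (Foster et al., 2020). The treatment of knapsacks follows Agrawal and Devanur (2016) and Han et al. (2023). Our contribution is the structure of demand that lets these tools reach the one-product rates.

## 2 PRELIMINARIES

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\hat f(\omega)=\int f(y)e^{-i\langle\omega,y\rangle}dy$, and $L_N=\ln^{n-1}(eN)$. Unless stated otherwise, $C$ and $\lesssim$ involve constants that depend only on $s$ and the bundle set $\mathcal X$ below. The notation $\tilde O$ also hides powers of logarithms.

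### 2.1 Basic setup

Let $\mathcal X\subset[0,1]^n$ be a known finite set of bundles containing $0$. The main example is $\{0,1\}^n$. A buyer has a base valuation $w:\mathcal X\to\mathbb R$ and a shock $\xi\in[-1,1]^n$. At prices $p\in[0,1]^n$, she buys a maximizer of
$$w(x)+\langle\xi-p,x\rangle .$$
An *offer* is either a price vector or the null offer $\perp$, which sells nothing and earns nothing. The *demand function* of a law of $(w,\xi)$ maps each offer to the expected bundle.

There are $d$ resources, each with capacity $B\in[1,T]$, and we put $\rho=B/T$. Bundle $x$ consumes $Ax\in[0,1]^d$ for a known matrix $A\in[0,1]^{d\times n}$. Separate product inventories correspond to $A=I$.

In round $t$, a context $z_t$ and a buyer are drawn i.i.d. from an unknown joint law. The seller sees $z_t$, makes an offer $p_t$, observes the bundle $x_t$, and earns $\langle p_t,x_t\rangle$. The last round $\tau$ is the first in which the total consumption of some resource exceeds $B-1$, or $T$ if there is no such round. We write $D(z,\cdot)$ for the demand function in context $z$, and $D_t=D(z_t,\cdot)$.

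A policy maps contexts to offers. For a class $\Pi$ containing the null policy, the benchmark is the fluid relaxation
$$\mathrm{OPT}(\Pi)=T\sup_\nu\Big\{\mathbb E\langle\pi(z),D(z,\pi(z))\rangle:\ \mathbb E\,AD(z,\pi(z))\le\rho\mathbf 1\Big\},$$
where $\pi\sim\nu$ and $\nu$ ranges over finitely supported distributions on $\Pi$. It bounds the revenue of any informed seller who picks a policy from $\Pi$ before each round (Badanidiyuru et al., 2014). The regret is
$$\mathrm{Reg}(T)=\mathrm{OPT}(\Pi)-\mathbb E\sum_{t\le\tau}\langle p_t,x_t\rangle .$$

The seller knows a number $Z\ge\max\{1,\mathrm{OPT}(\Pi)/B\}$. The choice $Z=nT/B$ is always valid. When $A=I$, the choice $Z=n$ is valid for every $B$, since each unit sold earns at most one.

### 2.2 Smoothed valuations

Let $h(\omega)=\prod_i(1+|\omega_i|)$.

**Definition 2.1.** A law of $(w,\xi)$ is *$(s,\kappa)$-smoothed* if $\xi$ has a conditional density $\varphi_w$ given $w$, and one of the following holds:

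- **(I)** $0<s\le1/2$ and $\mathbb E\|\varphi_w\|_{L^q}\le\kappa$ for $q=1/(1-s)$.
- **(II)** $s>0$ and $\mathbb E\sup_\omega h(\omega)^s|\hat\varphi_w(\omega)|\le\kappa$.

**Assumption 2.1.** In every context the buyer law is $(s,\kappa)$-smoothed. The values $s$ and $\kappa\ge1$, and the case (I) or (II), are common to all contexts and known.

The law of $w$ is arbitrary, and the densities $\varphi_w$ are unknown.

### 2.3 Dual updates

Let $\Lambda=\{\lambda\in\mathbb R^d_+:\|\lambda\|_1\le Z\}$. We choose $\lambda_t\in\Lambda$ by exponentiated gradient with gain vectors $Ax_t-\rho\mathbf 1\in[-1,1]^d$. Its standard guarantee (Cesa-Bianchi and Lugosi, 2006) gives, on every sample path and for every $\lambda\in\Lambda$,
$$\sum_{t\le\tau}\langle\lambda-\lambda_t,Ax_t-\rho\mathbf 1\rangle\le2Z\sqrt{T\ln(d+1)}.\tag{1}$$
The normalized margin and expected profit of an offer $a$ are
$$g_t(a)=\frac{a-A^\top\lambda_t}{nZ},\qquad r_t(a)=\langle g_t(a),D_t(a)\rangle,$$
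with $g_t(\perp)=0$. They satisfy $\|g_t(a)\|_1\le1$ and $|r_t(a)|\le1$.

## 3 ALGORITHM AND THEORETICAL GUARANTEES

### 3.1 The structure of demand

The algorithm uses a single feature map that works for all smoothed buyer laws.

**Proposition 3.1.** For every $N\ge1$ there are a real Hilbert space $\mathbb V=\mathbb V_0\oplus\mathbb V_1$, a known map $\Psi$ from offers to $\mathbb V$ with $\Psi(\perp)=0$, and numbers
$$K=\dim\mathbb V_0\lesssim NL_N,\qquad\delta=C\kappa N^{-s}L_N,$$
such that the following hold for the demand function $D$ of every $(s,\kappa)$-smoothed law.

1. For every offer $a$, the component of $\Psi(a)$ in $\mathbb V_1$ has norm at most $1$.
2. Each coordinate of $D$ equals $\langle\theta,\Psi(\cdot)\rangle$ for some $\theta$ with $\|\theta\|\le\delta$.
3. For all price vectors, $\|D(p)-D(p')\|_\infty\le2\delta+CKN\|p-p'\|_\infty$.

Thus about $N$ features give accuracy $N^{-s}$, whatever $n$ is. The remainder has small norm in a known space with bounded features.

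For a finitely supported distribution $\mu$ on offers, define
$$S_\mu=\mathbb E_{p\sim\mu}\Psi(p)\otimes\Psi(p),\qquad\Gamma_\mu=S_\mu+I/K,$$
$$k_\mu(a,b)=\langle\Psi(a),\Gamma_\mu^{-1}\Psi(b)\rangle,\qquad\ell_\mu(a)=k_\mu(a,a).$$
The operator $S_\mu$ has finite rank, so $\det(I+KS_\mu)$ is well defined.

### 3.2 The algorithm

Let $\Pi_0$ be a finite cover of $\Pi$ in the following sense. Each $\pi\in\Pi$ has a representative in $\Pi_0$ that is null in the same contexts and is within $T^{-3}$ of $\pi$ in every price elsewhere. Put $G=1+\ln|\Pi_0|$. For the class of all constant offers we can take $G\lesssim\ln(eT)$.

> **Algorithm 1.** Set $N=(T/G)^{1/(2s+1)}$, $\eta=\sqrt{G/(KT)}$ and $\gamma=4\eta K$. Let $q_1$ be uniform on $\Pi_0$. In each round $t\le\tau$:
>
> 1. Observe $z_t$. Let $\mu_t^\circ$ maximize $\ln\det(I+KS_\mu)$ over distributions on $\mathcal A_t=\{\pi(z_t):\pi\in\Pi_0\}$.
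> 2. Let $\bar q_t$ be the law of $\pi(z_t)$ for $\pi\sim q_t$. Offer $p_t\sim\mu_t=(1-\gamma)\bar q_t+\gamma\mu_t^\circ$ and observe $x_t$.
> 3. For $a\in\mathcal A_t$, set $R_t(a)=k_{\mu_t}(a,p_t)\langle g_t(a),x_t\rangle+\delta\sqrt{\ell_{\mu_t}(a)/K}$.
> 4. Set $q_{t+1}(\pi)\propto q_t(\pi)\exp(\eta R_t(\pi(z_t)))$ and update $\lambda_t$.

If $G>T$, $\gamma>1/2$ or $\delta>1$, the bounds below are trivial and the seller may act arbitrarily. Write
$$\mathcal R(T,G)=\kappa\,L_T\;T^{\frac{s+1}{2s+1}}\,G^{\frac{s}{2s+1}}.$$

**Theorem 3.1.** Under Assumption 2.1, Algorithm 1 satisfies
$$\mathrm{Reg}(T)\lesssim Z\Big(\mathcal R(T,G)+\sqrt{T\ln(d+1)}\Big).\tag{2}$$
Without resource constraints, take $\lambda_t=0$ and $Z=1$. The expected regret against each fixed $\pi\in\Pi$ is then $\lesssim\mathcal R(T,G)$, even if an adaptive adversary chooses the context and the smoothed buyer law in every round.

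A regression oracle can replace the enumeration of policies. Suppose that after seeing $z_t$ the oracle outputs $\tilde D_t$, a convex combination of demand functions of $(s,\kappa)$-smoothed laws. Suppose also that for a known $G\ge1$,
$$\mathbb E\sum_{t\le\tau}|\tilde D_t(p_t)-D_t(p_t)|^2\le G.\tag{3}$$
For example, let $D$ belong to a finite class $\mathcal F$ of smoothed models. The exponentially weighted average satisfies (3) with $G=1+2n\ln|\mathcal F|$, because the square loss on $[0,1]^n$ is $1/(2n)$-exp-concave.

> **Algorithm 2.** Set $N=(T/G)^{1/(2s+1)}$ and $\alpha=\sqrt{KT/(G+\delta^2T/K)}$. Let $\mathcal A$ consist of $\perp$ and a grid of mesh $T^{-3}$. In each round $t\le\tau$:
>
> 1. Obtain $\tilde D_t$ and put $\tilde r_t(a)=\langle g_t(a),\tilde D_t(a)\rangle$.
> 2. Let $\mu_t$ maximize $\alpha\,\mathbb E_\mu\tilde r_t+\ln\det(I+KS_\mu)$ over distributions on $\mathcal A$.
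> 3. Offer $p_t\sim\mu_t$, then update the oracle and $\lambda_t$.

**Theorem 3.2.** Under Assumption 2.1 and (3), Algorithm 2 satisfies (2) against the class of all policies.

Proofs are in Appendix A.

### 3.3 Lower Bound Results

**Theorem 3.3.** Let $s\ge1$, $e_1\in\mathcal X$ and $A=I$. There are $\kappa_0,c>0$, depending only on $n$ and $s$, such that the following holds for all $1\le m\le B\le T$ with $m$ an integer. There are a family $\mathcal F$ of instances with $m$ contexts, all $(s,\kappa_0)$-smoothed in case (II), and a policy class $\Pi$, with $\ln|\mathcal F|,\ln|\Pi|\lesssim m\ln(eT)$. Every algorithm has
$$\mathrm{Reg}(T)\ge c\,B^{\frac{s+1}{2s+1}}m^{\frac s{2s+1}}$$
on some instance in $\mathcal F$. The shocks in these instances are independent across products, and their densities have uniformly bounded total variation.

For $B=\Theta(T)$ this matches Theorems 3.1 and 3.2 up to logarithms. The hard instances sell only one product, so further products do not change the minimax exponent when $s\ge1$.

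### 3.4 Applications

Table 1 summarizes the results without contexts and with $B=\Theta(T)$.

**Table 1: Regret for a fixed number $n$ of products.**

| Shocks | Previous results | Theorem 3.1 | Theorem 3.3 |
|---|---|---|---|
| Independent, densities of bounded variation | $\tilde O(T^{\frac{n+1}{n+2}})$ | $\tilde O(T^{2/3})$ | $\Omega(T^{2/3})$ |
| Bounded joint density | $\tilde O(T^{\frac{n+1}{n+2}})$ | $\tilde O(T^{3/4})$ | $\Omega(T^{2/3})$ |
| Joint density in $L^q$, $1<q\le2$ | – | $\tilde O(T^{\frac{2q-1}{3q-2}})$ | $\Omega(T^{2/3})$ |

**Independent shocks.** Suppose that, given $w$, the $\xi_i$ are independent and their densities have total variation at most $V$. Integration by parts bounds each Fourier transform by
$$\min\{1,V/|\omega|\}\le\frac{1+V}{1+|\omega|}.$$
Hence (II) holds with $s=1$ and $\kappa=(1+V)^n$. This covers all bounded unimodal densities on $[-1,1]$, and uniform noise on $[-\sigma,\sigma]$ has $V=1/\sigma$. The resulting demand need not be differentiable. Our exponent improves on the mesh for every $n\ge2$.

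**Bounded densities.** A bounded density on $[-1,1]^n$ satisfies (I) with $s=1/2$. Our exponent then improves on the mesh for every $n\ge3$.

The same holds if $\mathcal X=\{0,1\}^n$ and the whole table of values $(v(x))_{x\ne0}\in[0,1]^{2^n-1}$ has density at most $M$. Put $\xi_i=v(e_i)$ and $w(x)=v(x)-\langle\xi,x\rangle$. This change of variables has Jacobian one. If $f$ is the joint density of $\xi$ and the free coordinates of $w$, then
$$\mathbb E\|\varphi_w\|_2=\int\|f(w,\cdot)\|_2\,dw\lesssim M.$$
This joint condition is stronger than the conditions on single values or pairs of values used by Balcan et al. (2018).

## 4 LEARNING PRICES UNDER A BOUNDED DENSITY

Table 1 leaves a gap for bounded joint densities. The gap closes if we count buyers instead of regret. In this section there are no contexts or resource constraints.

**Theorem 4.1.** Fix $\zeta\in(0,1/4]$ and suppose that $\mathbb E\|\varphi_w\|_\infty\le\kappa$. From $\tilde O(\kappa\varepsilon^{-3})$ independent uniform offers in $[0,1]^n$, one can construct $\tilde D$ such that, with probability at least $9/10$,
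$$\sup_{p\in[\zeta,1-\zeta]^n}\|\tilde D(p)-D(p)\|_\infty\le\varepsilon .$$
The hidden factors depend on $\mathcal X$ and $\zeta$ and are polylogarithmic in $\kappa/\varepsilon$. In particular, $\tilde O(\kappa\varepsilon^{-3})$ buyers suffice to find prices whose expected revenue is within $\varepsilon$ of the best in this box.

Conversely, suppose that $e_1\in\mathcal X$ and $\kappa$ exceeds a constant depending on $n$. Then finding such prices with probability $9/10$ requires $\Omega(\varepsilon^{-3})$ buyers, even with adaptive offers.

The estimator is a kernel smoother. An ordinary kernel with bias $1/N$ has variance of order $N^n$. Appendix B builds a signed kernel with bias $\tilde O(1/N)$ and variance $\tilde O(N)$.

## 5 CONCLUSION

For smoothed combinatorial valuations, the regret exponent of item pricing is bounded away from one uniformly in the number of products. It equals the one-product exponent when $s\ge1$. The exponent of the sample complexity equals the one-product exponent as soon as the density is bounded.

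We have not determined the minimax regret for $s<1$. For bounded joint densities, its exponent lies between $2/3$ and $3/4$. Our results do not cover valuations without a density, and we have not optimized the dependence on $n$ or $\kappa$.

## A PROOF OF RESULTS IN SECTION 3

### A.1 Proof of Proposition 3.1

Let $Q=[-1,2]^n$. Let $\mathcal N$ consist of $\pm e_1,\dots,\pm e_n$ and all nonzero differences of bundles. Call a polytope *admissible* if it is the intersection of $Q$ with halfspaces whose normals lie in $\mathcal N$. A *flat* is an intersection of subspaces $u^\perp$ with $u\in\mathcal N$, including $\mathbb R^n$ itself. Each face of an admissible polytope has at most $|\mathcal N|$ facets and volume at most $C$, and its direction space is a flat.

For each chain of flats $E_1\subset\dots\subset E_n$ with $\dim E_j=j$, fix an orthonormal basis with $u_j\in E_j$. There are finitely many chains. Define
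$$H(\omega)=\max_{\text{chains}}\ \prod_{j=1}^n\frac1{1+|\langle u_j,\omega\rangle|}.$$
The coordinate chain shows that $1/h\le H\le1$.

**Lemma A.1.** Every admissible polytope $P$ satisfies $|\widehat{\mathbf 1_P}(\omega)|\lesssim H(\omega)$.

*Proof.* We may assume that $P$ has nonempty interior. For a $k$-dimensional face $F$ with direction space $E$, let $J(F)=\int_Fe^{-i\langle\omega,y\rangle}\,d\mathrm{vol}_k$. Write $\omega_E$ for the projection of $\omega$ on $E$. We show by induction on $k$ that
$$|J(F)|\lesssim\max_{E_1\subset\dots\subset E_k=E}\ \prod_{j\le k}\frac1{1+|\omega_{E_j}|}.$$
For a vertex, $|J(F)|=1$. If $|\omega_E|\le1$, every factor is at least $1/2$, and the bound on the volume of $F$ suffices.

Otherwise, apply the divergence theorem within the affine hull of $F$ to the field $\omega_Ee^{-i\langle\omega,y\rangle}$. This gives
$$-i|\omega_E|^2J(F)=\sum_{F'}\langle\omega_E,\mathbf n_{F'}\rangle J(F'),$$
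where $F'$ ranges over the facets of $F$ and $\mathbf n_{F'}\in E$ is the outer unit normal. Hence
$$|J(F)|\le\frac2{1+|\omega_E|}\sum_{F'}|J(F')|,$$
which completes the induction. Finally, $|\omega_{E_j}|\ge|\langle u_j,\omega\rangle|$. ∎

**Lemma A.2.** Let $\Omega_N=\{\omega\in\mathbb Z^n:H(\omega)\ge1/N\}$. Then $|\Omega_N|\lesssim NL_N$, and $|\omega|\le\sqrt nN$ on $\Omega_N$. For each fixed $\beta>1$,
$$W_\beta:=\sum_{\omega\in\mathbb Z^n\setminus\Omega_N}H(\omega)^\beta\le C_\beta N^{1-\beta}L_N.$$

*Proof.* For $\omega\in\Omega_N$, some basis satisfies $\prod_j(1+|\langle u_j,\omega\rangle|)\le N$. This gives the bound on $|\omega|$. It also places the unit cube centered at $\omega$ in one of finitely many rotations of
$$\Big\{y:\prod_j(1+|y_j|)\le R\Big\},\qquad R=(1+\sqrt n)^nN.$$
Integrating out the last coordinate bounds the volume of this set by $2^nR\ln^{n-1}R$. The cubes have disjoint interiors, so the bound on $|\Omega_N|$ follows. The last claim follows from
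$$W_\beta\le\sum_{j\ge0}|\Omega_{2^{j+1}N}|\,(2^jN)^{-\beta}.\qquad∎$$

*Proof of Proposition 3.1.*

**Step 1: Fourier coefficients.** For a base valuation $w$, let $P_x(w)$ be the set of $y\in Q$ at which $x$ maximizes $w(x)-\langle y,x\rangle$. These polytopes are admissible, cover $Q$, and overlap only in null sets. For $p\in[0,1]^n$ we have $p-\xi\in Q$. So the $i$th coordinate of $D$ agrees on $[0,1]^n$ with
$$f=\mathbb E_w\sum_{x\in\mathcal X}x_i\,\mathbf 1_{P_x(w)}*\varphi_w.\tag{4}$$
The function $f$ is continuous, takes values in $[0,1]$, and is supported in $[-2,3]^n\subset(-\pi,\pi)^n$. Let $c_\omega=(2\pi)^{-n}\hat f(\omega)$ for $\omega\in\mathbb Z^n$. Parseval's identity and Lemma A.1 give
$$\sum_\omega|c_\omega|^2\le1,\qquad|c_\omega|\lesssim H(\omega)b_\omega,\qquad\text{where }b_\omega=\mathbb E|\hat\varphi_w(\omega)|.$$

**Step 2: The tail.** Take $\beta=q$ in case (I) and $\beta=1+s$ in case (II). We claim that, for a suitable constant in the definition of $\delta$,
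$$W_\beta\sum_{\omega\notin\Omega_N}|c_\omega|^2H(\omega)^{-\beta}\le\delta^2/2.\tag{5}$$

In case (II), $b_\omega\le\kappa h(\omega)^{-s}\le\kappa H(\omega)^s$. The left side of (5) is therefore $\lesssim\kappa^2W_\beta^2$, and $W_\beta\lesssim N^{-s}L_N$ by Lemma A.2.

In case (I), the conjugate exponent of $q$ is $1/s$. The Hausdorff–Young inequality on the torus and Minkowski's inequality give $\|b\|_{\ell^{1/s}}\lesssim\kappa$. Since $2-q=q(1-2s)$, Hölder's inequality yields
$$\sum_{\omega\notin\Omega_N}H(\omega)^{2-q}b_\omega^2\lesssim\kappa^2W_q^{1-2s}.$$
The left side of (5) is thus $\lesssim\kappa^2W_q^{2-2s}$. Since $(1-q)(1-s)=-s$, Lemma A.2 gives $W_q^{1-s}\lesssim N^{-s}L_N$. This proves (5).

By (5) and Cauchy–Schwarz, $\sum_{\omega\notin\Omega_N}|c_\omega|\le\delta$. Hence the Fourier series of $f$ converges absolutely to $f$.

**Step 3: Features.** Put $m_\omega=2/\delta^2$ on $\Omega_N$ and $m_\omega=H(\omega)^\beta/W_\beta$ elsewhere. Define
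$$\Psi(p)=\big(\sqrt{m_\omega}\cos\langle\omega,p\rangle,\ \sqrt{m_\omega}\sin\langle\omega,p\rangle\big)_{\omega\in\mathbb Z^n}.$$
Let $\mathbb V_0$ consist of the coordinates indexed by $\Omega_N$, so that $K=2|\Omega_N|$.

Claim 1 holds because the weights outside $\Omega_N$ sum to one. For claim 2, take $\theta_\omega=(\operatorname{Re}c_\omega,-\operatorname{Im}c_\omega)/\sqrt{m_\omega}$. Then $f=\langle\theta,\Psi\rangle$ and
$$\|\theta\|^2=\sum_\omega|c_\omega|^2/m_\omega\le\delta^2/2+\delta^2/2.$$
For claim 3, the frequencies outside $\Omega_N$ contribute at most $2\delta$ to $|f(p)-f(p')|$. Each frequency in $\Omega_N$ contributes at most $|\omega|\,|p-p'|$. ∎

### A.2 Two auxiliary lemmas

**Lemma A.3.** For every finitely supported $\mu$ and all offers $a,b$:

1. $\mathbb E_\mu\ell_\mu\le2K$.
2. $k_\mu(a,b)^2\le\ell_\mu(a)\ell_\mu(b)$ and $\mathbb E_{p\sim\mu}k_\mu(a,p)^2\le\ell_\mu(a)$.
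3. If $f=\langle\theta,\Psi\rangle$ with $\|\theta\|\le\delta$, then $|\mathbb E_{p\sim\mu}k_\mu(a,p)f(p)-f(a)|\le\delta\sqrt{\ell_\mu(a)/K}$.
4. Suppose that $\mu$ maximizes $\mathbb E_\mu u+\ln\det(I+KS_\mu)$ over distributions on a finite set $\mathcal A$, for some $u:\mathcal A\to\mathbb R$. Then $u(a)+\ell_\mu(a)\le\mathbb E_\mu u+2K$ on $\mathcal A$.

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $S_\mu$. The sum of the top $K$ is at least the trace of the compression of $S_\mu$ to $\mathbb V_0$. Hence $\sum_{j>K}\sigma_j\le1$ by Proposition 3.1(1), and
$$\mathbb E_\mu\ell_\mu=\sum_j\frac{\sigma_j}{\sigma_j+1/K}\le K+K\sum_{j>K}\sigma_j\le2K.$$

Claim 2 follows from Cauchy–Schwarz and $S_\mu\preceq\Gamma_\mu$.

The difference in claim 3 equals $-\langle\Psi(a),\Gamma_\mu^{-1}\theta\rangle/K$. Apply Cauchy–Schwarz and $\langle\theta,\Gamma_\mu^{-1}\theta\rangle\le K\delta^2$.

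For claim 4, the derivative of the objective with respect to $\mu(a)$ is $u(a)+\ell_\mu(a)$. At a maximizer it is at most its $\mu$-average, and claim 1 applies. ∎

The next lemma is the primal–dual stopping argument of Agrawal and Devanur (2016) and Han et al. (2023).

**Lemma A.4.** Suppose that $\mathbb E\sum_{t\le\tau}[r_t(\pi(z_t))-r_t(p_t)]\le R$ for every $\pi\in\Pi$. Then
$$\mathrm{Reg}(T)\le nZR+2Z\sqrt{T\ln(d+1)}+Z.$$

*Proof.* Fix a feasible $\nu$ with revenue $v$ per round, so that $v\le Z\rho$. Both $\lambda_t$ and the event $\{t\le\tau\}$ are determined before $z_t$ is drawn. Given the past, the mean of $nZr_t(\pi(z_t))$ over $z_t$ and $\pi\sim\nu$ is at least $v-\rho\|\lambda_t\|_1$. Therefore
$$\mathbb E\sum_{t\le\tau}\langle p_t,x_t\rangle\ge v\,\mathbb E\tau+\mathbb E\sum_{t\le\tau}\langle\lambda_t,Ax_t-\rho\mathbf 1\rangle-nZR.$$

If $\tau=T$, apply (1) with $\lambda=0$. Otherwise some resource $j$ has consumption above $B-1$, and $\lambda=Ze_j$ gives
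$$\sum_{t\le\tau}\langle\lambda,Ax_t-\rho\mathbf 1\rangle\ge Z\rho(T-\tau)-Z\ge v(T-\tau)-Z.$$
In both cases the sum involving $\lambda_t$ is at least $v(T-\tau)-Z-2Z\sqrt{T\ln(d+1)}$. Substitute this and take the supremum over $\nu$. ∎

### A.3 Proof of Theorem 3.1

We may assume that $G\le T$, $\delta\le1$ and $\gamma\le1/2$. In particular $K,N\le T$. Write $\ell_t=\ell_{\mu_t}$ and $\beta_t(a)=\delta\sqrt{\ell_t(a)/K}$.

**Range of the estimates.** We have $\Gamma_{\mu_t}\succeq\gamma\Gamma_{\mu_t^\circ}$. Lemma A.3(4) with $u=0$ then gives $\ell_t\le2K/\gamma$ on $\mathcal A_t$. Both terms of $R_t(a)$ are at most $2K/\gamma$ in absolute value, so $\eta|R_t(a)|\le1$. The usual exponential-weights inequality gives, on every path and for every $\pi\in\Pi_0$,
$$\sum_{t\le\tau}\big[R_t(\pi(z_t))-\mathbb E_{\bar q_t}R_t\big]\le\frac G\eta+\eta\sum_{t\le\tau}\mathbb E_{\bar q_t}R_t^2.\tag{6}$$

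**Bias and variance.** Let $\mathbb E_t$ condition on the past, the context and the current buyer law. Apply Lemma A.3(3) to each coordinate of $D_t$, and use $\|g_t(a)\|_1\le1$. Together with Lemma A.3(2), this gives
$$r_t(a)\le\mathbb E_tR_t(a)\le r_t(a)+2\beta_t(a),\qquad\mathbb E_tR_t(a)^2\le4\ell_t(a).$$
Since $\bar q_t\le2\mu_t$, Lemma A.3(1) gives $\mathbb E_{\bar q_t}\ell_t\le4K$, and hence $\mathbb E_{\bar q_t}\beta_t\le2\delta$. Also $\mathbb E_{\bar q_t}r_t-\mathbb E_{\mu_t}r_t\le2\gamma$.

**Summation.** The event $\{t\le\tau\}$ is determined by the past. Taking expectations in (6) yields, for $\pi\in\Pi_0$,
$$\mathbb E\sum_{t\le\tau}[r_t(\pi(z_t))-r_t(p_t)]\le\frac G\eta+16\eta KT+2\gamma T+4\delta T=25\sqrt{KGT}+4\delta T.$$
By Proposition 3.1(3), moving each price by at most $T^{-3}$ changes $r_t$ by at most $2\delta+C/T$. For every $\pi\in\Pi$, the left side is therefore at most
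$$25\sqrt{KGT}+6\delta T+C\lesssim\mathcal R(T,G),$$
by the choice of $N$.

We have not yet used independence across rounds, so this proves the adversarial statement. Lemma A.4 gives (2). ∎

### A.4 Proof of Theorem 3.2

We may assume $G,K\le T$, since otherwise the bound is trivial. Let $\Delta=D_t-\tilde D_t$, $\ell_t=\ell_{\mu_t}$ and $\epsilon_t=\mathbb E_{\mu_t}|\Delta|^2$. Each coordinate of $\Delta$ has the form $\langle\theta,\Psi\rangle$ with $\|\theta\|\le2\delta$. Hence
$$\Delta_i(a)^2\le\ell_t(a)\langle\theta,\Gamma_{\mu_t}\theta\rangle\le\ell_t(a)\big(\epsilon_t+4\delta^2/K\big).$$
For $a\in\mathcal A$, the AM–GM inequality and Lemma A.3(4) give
$$
\begin{aligned}
r_t(a)-\tilde r_t(a)&\le\frac{\ell_t(a)}\alpha+\frac\alpha4\Big(\epsilon_t+\frac{4\delta^2}K\Big),\\
\tilde r_t(a)-\mathbb E_{\mu_t}\tilde r_t&\le\frac{2K-\ell_t(a)}\alpha,\\
\mathbb E_{\mu_t}(\tilde r_t-r_t)&\le\sqrt{\epsilon_t}\le\frac1\alpha+\frac{\alpha\epsilon_t}4.
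\end{aligned}
$$
Add these inequalities, sum over $t\le\tau$, and use (3). For every policy with values in $\mathcal A$,
$$\mathbb E\sum_{t\le\tau}[r_t(\pi(z_t))-r_t(p_t)]\le\frac{3KT}\alpha+\alpha\Big(G+\frac{\delta^2T}K\Big)\le4\sqrt{KGT}+4\delta T.$$
Rounding an arbitrary policy to $\mathcal A$ adds at most $2\delta T+C$. Lemma A.4 completes the proof. ∎

### A.5 Proof of Theorem 3.3

We perturb an equal-revenue distribution, following Kleinberg and Leighton (2003).

**Shock densities.** Fix a smooth density $\varphi_0$, supported in $(-1,1)$, whose survival function satisfies $pS_0(p)\le1/8$ on $[0,1]$, with equality on $[1/4,1/2]$. To obtain one, multiply $1/(8p)$ by a smooth nonincreasing cutoff beyond $1/2$, cut the density off smoothly on $[1/5,1/4]$, and put the remaining mass in $(-1,0)$. On $[1/4,1/2]$ we have $\varphi_0\ge1/2$.

Split $[1/4,1/2)$ into $J$ equal intervals $I_j=[a_j,a_{j+1})$. Fix a smooth $\chi\ge0$, supported in $(0,1)$, with maximum $1$. Put
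$$\epsilon=c_0J^{-s},\qquad S_j(p)=S_0(p)+\epsilon\,\chi\big(4J(p-a_j)\big).$$
Since $s\ge1$, the function $\varphi_j=-S_j'$ is a density of uniformly bounded variation when $c_0\le1/12$ is small enough. With $u=\omega/(4J)$,
$$|\hat\varphi_j(\omega)-\hat\varphi_0(\omega)|=\epsilon\,|u\hat\chi(u)|\lesssim\epsilon(1+|u|)^{-s}\lesssim(1+|\omega|)^{-s}.$$
Thus the product density $\varphi_j\otimes\varphi_0^{\otimes(n-1)}$ satisfies (II) with a constant $\kappa_0$.

**Instances.** Contexts are uniform on $[m]$, and an instance is a vector $(j_1,\dots,j_m)\in[J]^m$. In context $i$, the shock has the product density above with $j=j_i$. Always $w(0)=0$. With probability $\rho$, independently of the shock, also $w(e_1)=0$. All other values of $w$ are $-2n$. Only $e_1$ is ever sold, and it sells with probability $\rho S_{j_i}(p)$ when its price is $p$.

For each $j$, fix an offer whose first price maximizes $pS_j(p)$. Let $\Pi$ consist of all maps from $[m]$ to these $J$ offers and $\perp$. The policy that makes the best offer in each context is feasible. Treat the rounds after $\tau$ as null offers. Relative to this policy, no round has negative expected loss. A round in context $i$ loses at least $\rho\epsilon/4$ unless the first price lies in $I_{j_i}$.

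**Information.** Fix a context $i$ and the indices of the other contexts. Let $\mathbb P_j$ be the law of the interaction, including the algorithm's random seed, when context $i$ uses $S_j$, for $0\le j\le J$. On $I_j$ we have $S_j\in[1/4,3/4]$. One offer there in context $i$ therefore contributes at most $16\rho\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and all other offers contribute nothing. The chain rule gives
$$\sum_{j=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le16\epsilon^2B/m.$$
Let $\mathcal E_{t,j}$ be the event that the algorithm would choose a first price in $I_j$ if it saw context $i$ in round $t$. For fixed $t$ these events are disjoint. Pinsker's and Jensen's inequalities give
$$\frac1J\sum_{j=1}^J\mathbb P_j(\mathcal E_{t,j})\le\frac1J+\sqrt{\frac{8\epsilon^2B}{mJ}}.\tag{7}$$
Take $J=\lceil2(B/m)^{1/(2s+1)}\rceil$. The right side is then at most $1/2+\sqrt8\,c_0\le3/4$. The regret averaged over all instances is at least
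$$\frac{T\rho\epsilon}{16}=\frac{B\epsilon}{16}\ge c\,B^{\frac{s+1}{2s+1}}m^{\frac s{2s+1}}.\qquad∎$$

## B PROOF OF RESULTS IN SECTION 4

We identify a function on a flat $E$ with the measure having that density with respect to Lebesgue measure on $E$. We write $\|\cdot\|$ for total variation norm, $\sigma_F$ for Lebesgue measure on a face $F$, and $\boldsymbol\delta_y$ for the point mass at $y$. In dimension zero, Lebesgue measure means counting measure.

**Lemma B.1.** Let $E$ be a flat, $r>0$ and $N=2^m$ with $m\ge0$. There is a function $\psi_{E,N}$ on $E$, supported in the ball of radius $r$, such that
$$\|\psi_{E,N}\|=\tilde O(1),\qquad\|\psi_{E,N}\|_\infty=\tilde O(N),\qquad\|\sigma_F-\psi_{E,N}*\sigma_F\|=\tilde O(1/N).$$
The last bound holds for every face $F$, with direction space $E$, of every admissible polytope. Here $\tilde O$ hides constants depending on $\mathcal X$ and $r$, and powers of $\ln(eN)$.

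*Proof.* We use induction on $\dim E$. For $E=\{0\}$, take $\boldsymbol\delta_0$.

**Construction.** Let $\dim E\ge1$, and let $E'_1,\dots,E'_M$ be the flats of codimension one in $E$. For $0\le i\le m$, let $a_i$ be the uniform probability density on the ball of radius $r2^{-i-1}$ in $E$. For $1\le i\le m$, put $b_i=a_i-a_{i-1}$ and
$$U_i=(\boldsymbol\delta_0-\psi_{E'_1,2^{m-i}})*\dots*(\boldsymbol\delta_0-\psi_{E'_M,2^{m-i}}),$$
where each kernel is taken with radius $r/(2M)$. Define
$$\psi_{E,N}=a_0+\sum_{i=1}^mb_i*(\boldsymbol\delta_0-U_i).$$
The support condition and the bound on $\|\psi_{E,N}\|$ follow directly from the induction hypothesis.

**Supremum norm.** The measure $\boldsymbol\delta_0-U_i$ is a sum of boundedly many terms. Each term is some $\psi_{E'_j,2^{m-i}}$ convolved with a measure of total variation $\tilde O(1)$. The integral of $|b_i|$ over any translate of $E'_j$ in $E$ is $O(2^i)$. Therefore
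$$\|b_i*\psi_{E'_j,2^{m-i}}\|_\infty=O(2^i)\cdot\tilde O(2^{m-i})=\tilde O(N).$$
Summing over the terms and over $i$ gives the second bound.

**Approximation.** For $y\in E$, the divergence theorem gives
$$(\boldsymbol\delta_y-\boldsymbol\delta_0)*\sigma_F=\sum_{F'}\langle y,\mathbf n_{F'}\rangle\int_0^1\boldsymbol\delta_{ty}*\sigma_{F'}\,dt,\tag{8}$$
where $F'$ ranges over the facets of $F$. Each $F'$ has some $E'_j$ as its direction space. Convolutions commute, so the induction hypothesis gives $\|U_i*\sigma_{F'}\|=\tilde O(2^{i-m})$.

The function $b_i$ has integral zero and total variation at most $2$, and it is supported where $|y|\le r2^{-i}$. Integrate (8) against $b_i$ and convolve with $U_i$ to obtain
$$\|b_i*U_i*\sigma_F\|=O(2^{-i})\cdot\tilde O(2^{i-m})=\tilde O(1/N).$$
Equation (8) also gives $\|(\boldsymbol\delta_0-a_m)*\sigma_F\|=O(1/N)$. The third bound now follows from the identity
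$$\boldsymbol\delta_0-\psi_{E,N}=(\boldsymbol\delta_0-a_m)+\sum_{i=1}^mb_i*U_i.\qquad∎$$

*Proof of Theorem 4.1.*

**Upper bound.** Let $\psi=\psi_{\mathbb R^n,N}$ with radius $\zeta$. From $T$ independent uniform offers, form
$$\bar D(p)=\frac1T\sum_{t\le T}\psi(p-p_t)\,x_t.$$
Fix $p\in[\zeta,1-\zeta]^n$ and a coordinate of $D$, and let $f$ be as in (4). The function $\psi(p-\cdot)$ is supported in $[0,1]^n$, so this coordinate of $\bar D(p)$ has mean $(\psi*f)(p)$. Polytopes with empty interior contribute nothing to $f$. By Lemma B.1, the bias is at most
$$\mathbb E_w\sum_{x\in\mathcal X}\big\|\mathbf 1_{P_x(w)}-\psi*\mathbf 1_{P_x(w)}\big\|_1\,\|\varphi_w\|_\infty=\tilde O(\kappa/N).$$
Choose $N=\tilde O(\kappa/\varepsilon)$ so that this is at most $\varepsilon/3$.

Each summand is bounded by $\|\psi\|_\infty=\tilde O(N)$ and has second moment at most $\|\psi\|_\infty\|\psi\|=\tilde O(N)$. Equations (4) and (8) show that $D$ is $C\kappa$-Lipschitz. Take a grid in $[\zeta,1-\zeta]^n$ with $O((\kappa/\varepsilon)^n)$ points, fine enough that moving to the nearest grid point changes $D$ by at most $\varepsilon/3$.

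By Bernstein's inequality and a union bound, $T=\tilde O(N/\varepsilon^2)=\tilde O(\kappa/\varepsilon^3)$ offers make all sampling errors on the grid at most $\varepsilon/3$, with probability at least $9/10$. Let $\tilde D(p)$ be the value of $\bar D$ at the nearest grid point. Then $\tilde D$ has the required accuracy. Maximizing the estimated revenue over the grid gives $O(n\varepsilon)$-optimal prices, and rescaling $\varepsilon$ gives the claim about prices.

**Lower bound.** Let $\varepsilon$ be small. Use the instances of Appendix A.5 with $s=m=\rho=1$ and $J=\lfloor c_0/(8\varepsilon)\rfloor$. Their densities are uniformly bounded. The bump has height $c_0/J\ge8\varepsilon$, so every $\varepsilon$-optimal price vector in instance $j$ has its first price in $I_j$. By the argument for (7), an algorithm that uses $T$ buyers succeeds with average probability at most
$$\frac1J+\sqrt{\frac{8c_0^2T}{J^3}}.$$
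Success probability $9/10$ therefore requires $T=\Omega(J^3)=\Omega(\varepsilon^{-3})$. ∎
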